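# The Necessity and the Cost of Undersmoothing in Generalized Partially Linear Models

Claude

*Autonomous unpublished manuscript*

In the model $g\{E(Y|X,Z)\}=\eta(X)+\beta Z$, must $\eta$ be undersmoothed if $\beta$ is to be estimated as well as possible? We study this question for all estimators at once, defining the effective number of parameters of an estimator through the variance of its sensitivity curve. The response follows an exponential family, $Z$ takes finitely many values, and $X\in[0,1]^d$. Risks are maximized over a neighborhood in which $\eta$ and the design density have an integer number $s>d/4$ of Sobolev derivatives.

The least possible loss relative to the semiparametric information bound is of order $n^{2d/(4s+d)}$ observations. Every estimator attaining this order has, in the worst case, at least that order of effective parameters. This exceeds the order $n^{d/(2s+d)}$ appropriate for estimating $\eta$. For a fixed design law, a link such as the logit or probit, and $\beta\ne0$, we also find the local trade-off between maximal bias and excess variance, with its exact constant. The lower bounds on the orders extend to single-index models in which $Z$ depends on $X$ only through the index.

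KEY WORDS: Bandwidth; Bias–Variance Trade-off; Deficiency; Generalized Linear Models; Second-Order Efficiency; Sensitivity Curve; Single-Index Models.

## 1 INTRODUCTION

### 1.1 Motivation

To measure the effect of smoking on heart disease in the Framingham data, Carroll, Fan, Gijbels & Wand (1995), hereafter CFGW, fit the model

$$\operatorname{logit}P(Y=1|X,Z)=\eta(\alpha^TX)+\beta Z, \tag{1}$$

where $Z$ indicates smoking and $\eta$ is unknown. Their algorithms call for a bandwidth that is optimal for the parametric part. They do not derive one, and for their one-step method they provisionally suggest the order $n^{-1/3}$. Conclusion (d) of their Section 2.4 is that the best estimates of $\beta$ need an undersmoothed $\widehat\eta$, and they expect this to be true of other smoothing schemes too. Yet their Remark 3 observes that profile likelihood works with the ordinary bandwidth $n^{-1/5}$. Is undersmoothing a feature of certain algorithms, or of the problem itself?

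An answer needs a criterion that separates efficient estimators from one another. We use the *deficiency*, the number of observations lost relative to the information bound. It also needs a measure of smoothing that applies to every estimator, including those with no bandwidth, and we introduce one in Section 2.1.

Take the scalar case of CFGW, with finitely valued $Z$, and maximize the risk over links $\eta$ and designs with two Sobolev derivatives. Theorem 2 then gives the following orders.

| Effective parameters allowed | Least possible deficiency | Attained with bandwidth |
|---|---|---|
| $O(n^{1/5})$, the ordinary amount | $n^{2/5}$ | $n^{-1/5}$ |
| Unrestricted | $n^{2/9}$ | $n^{-2/9}$ |

In this minimax sense conclusion (d) holds whatever the method. With the same smoothness and a nonparametric component of dimension 4 to 7, the effect appears at first order. Uniformly efficient estimators exist, but none has the ordinary number of effective parameters.

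### 1.2 The Models

We observe independent copies $O_1,\dots,O_n$ of $O=(X,Z,Y)$, with $X\in[0,1]^d$. The mean $\mu_z(x)=E(Y|X=x,Z=z)$ satisfies

$$g\{\mu_z(x)\}=\eta(x)+\beta z. \tag{2}$$

Model (1) with a given index is the case $d=1$. Let $f_z(x)$ be the joint density of $(X,Z)$, and let $f=\sum_zf_z$. "Smooth" means infinitely differentiable.

**Condition 1:**

(i) Given $(X,Z)$, the response follows a known regular one-parameter canonical exponential family with variance function $V$. The link $g$ is smooth, and $g'\neq0$.

(ii) $Z$ takes values in a finite set of at least two real numbers.

(iii) A central law $(\beta_0,\eta_0,f_{0z})$ is given. The functions $\eta_0$ and $f_{0z}>0$ are smooth on the closed cube, and the means lie in the interior of the mean space.

Fix an integer $s\ge1$ and $L>0$, and put

$$|v|_s^2=\sum_{|\mathbf j|=s}\frac{s!}{\mathbf j!}\int(\partial^{\mathbf j}v)^2,\qquad \mathcal W_\delta=\{v:\|v\|_\infty\le\delta,\ |v|_s\le L\}.$$

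Let $\mathcal P_\delta$ consist of the laws (2) with $|\beta-\beta_0|\le\delta$, $\eta-\eta_0\in\mathcal W_\delta$ and $f_z-f_{0z}\in\mathcal W_\delta$ for every $z$. Let $\mathcal P^0_\delta$ be the subset with the design law fixed at $f_z=f_{0z}$.

Write $m=g^{-1}$ and $\rho_l=(m')^l/V(m)$, and define

$$w_z=f_z\,\rho_2(\eta+\beta z),\quad J=\sum_zw_z,\quad \bar z=J^{-1}\sum_zzw_z,\quad I=\int\sum_zw_z(z-\bar z)^2 .$$

Then $I$ is the efficient information for $\beta$, and the efficient influence function is

$$\psi(O)=I^{-1}\{Z-\bar z(X)\}\,\rho_1\{\eta(X)+\beta Z\}\,\{Y-\mu_Z(X)\}.$$

Write $\bar\psi=n^{-1}\sum_i\psi(O_i)$. In the spirit of Hodges & Lehmann (1970), the deficiency of an estimator is

$$\Delta_n=n\{nI\,E(\widehat\beta-\beta)^2-1\}.$$

First-order efficiency in mean square means that $\Delta_n=o(n)$.

Earlier results on undersmoothing concern particular estimators. Rice (1986) found that partial splines need it. Speckman (1988) and Severini & Staniswalis (1994) gave estimators that do not need it at first order. Linton (1995) expanded the risk of a local polynomial estimator for the identity link, and obtained the same optimal orders as in Theorem 2, for that estimator. McGrath & Mukherjee (2022) determined when specified wavelet estimators of a doubly robust functional must be undersmoothed. Gu, Yin, Cai & Fan (2026) reach a related tuning rule for their balancing estimator.

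Minimax bounds over all estimators are known at first order, where the threshold $s=d/4$ is familiar (Bickel & Ritov, 1988; Birgé & Massart, 1995; Robins et al., 2009). At second order, Golubev & Härdle (2000) treated the Gaussian partially linear model with $Z$ unrelated to $X$, and Dalalyan, Golubev & Tsybakov (2006) treated shift estimation. Both problems reduce to curve estimation, and ordinary smoothing is optimal for them. In the first, the deficiency is of order $n^{1/(2s+1)}$. We show that this order becomes unattainable once the design law varies, or once the link has the curvature defined in (5) below.

### 1.3 Outline

Section 2 defines the effective number of parameters and describes an estimator. Section 3 gives the orders of the minimax risks, and Section 4 gives the exact trade-off. Section 5 discusses the scope of the results. Proofs are in the appendix (Section 6).

## 2 EFFECTIVE PARAMETERS AND AN ESTIMATOR

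### 2.1 The Effective Number of Parameters

Undersmoothing cannot be defined through the curve that a method reports, since any estimate of $\beta$ can be reported together with a well smoothed curve. We need to identify the fit that the estimate actually uses.

For a statistic $\widehat\beta$ with finite variance, let $O_{-i}$ be the sample without $O_i$, and put

$$\widehat\psi_i=n\{\widehat\beta-E(\widehat\beta|O_{-i})\}.$$

As a function of $O_i$, this is Tukey's sensitivity curve, centered. For the usual semiparametric estimators one expects it to be close to $\psi$ with fitted curves in place of the true ones. Equation (13) makes this precise for our estimator. A smoother with $k$ parameters has integrated variance of order $k/n$, so we define the *effective number of parameters* as

$$\operatorname{df}(\widehat\beta)=\sum_{i=1}^nE\operatorname{var}(\widehat\psi_i|O_i). \tag{3}$$

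Only its order matters. It is zero for a sample mean. It counts fine-scale fitting wherever this occurs, including inside a higher-order bias correction such as that of Liu et al. (2017). We call an estimator *ordinarily smoothed* if $\operatorname{df}=O(n^{d/(2s+d)})$ uniformly over the model, which corresponds to the usual bandwidth $n^{-1/(2s+d)}$.

### 2.2 Details of the Algorithm

Let $\zeta=(1\{Z=z\},\,Y1\{Z=z\})_z$, and let $\gamma(x)=f(x)E(\zeta|X=x)=(f_z,f_z\mu_z)_z$. For any vector of this form, compute $w_z=f_z\rho_2\{g(\mu_z)\}$ and the weighted mean $\bar z$, and set

$$\Phi_0=\sum_zw_z(z-\bar z)^2,\qquad \Phi_1=\sum_zw_z(z-\bar z)g(\mu_z).$$

The ratio $\Phi_1/\Phi_0$ is a local slope of the minimum chi-square type (Berkson, 1944). Modify these two functions outside a neighborhood of the central range of $\gamma$, so that they are bounded with all their derivatives and $\inf\Phi_0>0$. Define

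$$T(\gamma)=\int\Phi_1(\gamma)\Big/\int\Phi_0(\gamma).$$

For small $\delta$ we have $T(\gamma)=\beta$ throughout $\mathcal P_\delta$.

STEP 1: Divide the cube into $k=h^{-d}$ cells of side $h$. Let $\Pi(x,x')$ be the kernel of the orthogonal projection $\Pi$ onto piecewise polynomials of degree at most $s$.

STEP 2: For a subsample $A$, put $\widehat\gamma_A(x)=|A|^{-1}\sum_{i\in A}\Pi(x,X_i)\zeta_i$.

STEP 3: For $j=1,\dots,r$, let $\bar T_j$ be the average of $T(\widehat\gamma_A)$ over all subsamples of size $N_j=\lfloor n/j\rfloor$.

STEP 4: Report

$$\widehat\beta=\sum_{j=1}^rc_j\bar T_j,\qquad c_j=\prod_{i\ne j}\frac{N_j}{N_j-N_i}. \tag{4}$$

The last step is the generalized jackknife of Schucany, Gray & Owen (1971). Its order $r$ is a sufficiently large constant.

## 3 RISK THEORY: ORDERS OF MAGNITUDE

### 3.1 A General Inequality

The obstruction is not specific to model (2), so we first state it more generally.

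**Condition 2:** Let $O=(X,W)$, and let the unknown be a function $\theta$ with $\|\theta\|_\infty\le\delta$.

(i) $X$ has a fixed bounded density $f$ on $[0,1]^d$. Given $X=x$, the density of $W$ is $p\{w|x,\theta(x)\}$, where $p(w|x,u)\propto\exp\{\vartheta(x,u)^T\zeta(w)\}$ with respect to a fixed measure. The function $\vartheta$ is smooth, with values in the interior of the natural parameter space.

(ii) The target is $\tau(\theta)=E\,\tau_*\{X,\theta(X)\}$, where $\tau_*$ is smooth and may be constant. For each $\theta$, a square-integrable function $\psi_\theta$ with mean zero is given.

(iii) Put $s_l=\partial_u^lp/p$, evaluated at $u=\theta(X)$. On some subcube, the *curvature*

$$\kappa_\theta(x)=f(x)\big[E_\theta(\psi_\theta s_2|X=x)-\partial_u^2\tau_*\{x,\theta(x)\}\big]$$

has a single sign and is bounded away from zero, uniformly in $\theta$.

**Theorem 1:** Assume Condition 2. Let $\Theta$ be a Hölder ball of any order $s>0$, centered at zero and of radius at most $\delta$. There is $c>0$ such that the following holds for all $n\ge2$ and $\ell\ge1$. If an estimator satisfies $n\operatorname{var}_\theta(\widehat\tau-\bar\psi_\theta)\le c$ and $\operatorname{df}_\theta(\widehat\tau)\le\ell$ throughout $\Theta$, then

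$$\sup_{\theta\in\Theta}|E_\theta\widehat\tau-\tau(\theta)|\ \ge\ c\,\ell^{-2s/d}.$$

The first hypothesis holds, for large $n$, for any estimator that is uniformly asymptotically linear in mean square with influence function $\psi_\theta$.

**Remark 1:** Consider the mean of a binary outcome that is missing at random, the basic component of an average treatment effect. Take smooth baseline values in $(0,1)$ for the outcome regression and for the response probability $q$, and add $\theta$ to both. The doubly robust influence function has $\kappa_\theta=2f/q$, so Theorem 1 applies if $f$ is bounded away from zero on a subcube. An ordinarily smoothed estimator satisfying its first hypothesis then has maximal bias at least $cn^{-2s/(2s+d)}$. This is the familiar product of the two nuisance rates, which therefore cannot be improved without undersmoothing.

### 3.2 The Partially Linear Case

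In model (2), the curvature for a perturbation of $\eta$ alone is

$$\kappa(x)=I^{-1}\sum_zw_z(z-\bar z)\,\frac{m''}{m'}(\eta+\beta z). \tag{5}$$

Without a subscript, $\kappa$ is evaluated at the central law.

**Theorem 2:** Assume Condition 1 and $s>d/4$, and fix a sufficiently small $\delta$. There are $c,C>0$ such that the following hold for all large $n$ and all $1\le\ell\le\infty$, with suprema over $\mathcal P_\delta$.

(a) Every estimator with $\sup\operatorname{df}\le\ell$ satisfies

$$\sup\Delta_n\ \ge\ c\big\{n^{2d/(4s+d)}+\min(n,\ n^2\ell^{-4s/d})\big\}.$$

(b) If $\ell\ge n^{d/(4s)}$, then the estimator (4), with a suitable $k\asymp\min(\ell,n^{2d/(4s+d)})$, has $\sup\operatorname{df}\le\ell$ and

$$\sup\Delta_n\ \le\ C\big\{n^{2d/(4s+d)}+n^2\ell^{-4s/d}\big\}.$$

If $\kappa\not\equiv0$, both statements also hold over $\mathcal P_\delta^0$.

Thus the minimax deficiency has order $n^{2d/(4s+d)}$, and it is attained with $h\asymp n^{-2/(4s+d)}$. Every estimator that attains this order has $\sup\operatorname{df}\ge c'n^{2d/(4s+d)}$ for some $c'>0$. An ordinarily smoothed estimator has maximal deficiency of order at least $\min(n,n^{2d/(2s+d)})$. In particular, it is not uniformly efficient when $s\le d/2$.

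**Remark 2:** Expression (5) is a weighted covariance between $z$ and $m''/m'$. It vanishes for the identity and log links, which is consistent with Golubev & Härdle (2000). It has no zeros when $\beta_0\ne0$ and $m''/m'$ is strictly monotone, as for the logit, probit and complementary log-log links. For these links the theorem applies even when $Z$ is randomized and the design law is known. For the logit with binary $Z$,

$$\kappa=-\frac2I\,\frac{w_0w_1}{w_0+w_1}\,(\mu_1-\mu_0).$$

This expresses the attenuation of an odds ratio by unresolved variation in $\eta$.

### 3.3 The Single-Index Case

**Theorem 3:** Let $g\{E(Y|X,Z)\}=\eta(U)+\beta Z$, where $U=\alpha_0^TX\in[0,1]$, and assume Condition 1(i)–(ii). Let $U$ have a bounded density that is continuous and positive on some interval, and suppose that $P(Z=z|X)=q_z(U)$. Let $\eta_0$ and $q_{0z}>0$ be smooth, with central means in the interior of the mean space. Keep $\alpha_0$ and the law of $X$ fixed, and take suprema over $|\beta-\beta_0|\le\delta$ and $\eta-\eta_0,\ q_z-q_{0z}\in\mathcal W_\delta$.

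Then the information for $\beta$ is the same whether or not the index is known, and Theorem 2(a) holds with $d=1$.

## 4 RISK THEORY: THE EXACT TRADE-OFF

Let $B_n(\ell,\delta)$ be the infimum of $\sup|E\widehat\beta-\beta|$ over $\mathcal P_\delta^0$, among all estimators that satisfy

$$\operatorname{var}(\widehat\beta)\le\frac1{nI}\Big(1+\frac\ell n\Big)\quad\text{throughout }\mathcal P^0_\delta. \tag{6}$$

This definition involves only bias and variance, and does not use (3). Let $I_0$ and $J_0$ be the central values of $I$ and $J$, and let $\mathrm{vol}_d$ be the volume of the unit ball. Put

$$C_*=\frac{4s^2\,\mathrm{vol}_d\,I_0}{(2\pi)^d(2s+d)(4s+d)}\int\frac{|\kappa|^{2+d/(2s)}}{J_0^2},\qquad b_*(\ell)=\frac{L^2}4\Big(\frac{C_*}\ell\Big)^{2s/d}.$$

**Theorem 4:** Assume Condition 1, and suppose that $\kappa$ has no zero on the cube. Below, $o(1)$ refers to letting $n\to\infty$ and then $\delta\to0$.

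(a) If $\ell/n^{d/(2s+d)}\to\infty$ and $\ell\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$, then

$$B_n(\ell,\delta)=\{1+o(1)\}\,b_*(\ell).$$

(b) Let $\nu=4s/d>1$ and $\ell_*=(n^2I_0L^4C_*^\nu/16)^{1/(1+\nu)}$. Then

$$1-o(1)\ \le\ \frac1{\ell_*}\inf_{\widehat\beta}\sup_{\mathcal P_\delta^0}\Delta_n\ \le\ (1+\nu)\,\nu^{-\nu/(1+\nu)}+o(1).$$

The last constant is always below 2. It is less than 1.42 for $s=2$ and $d=1$.

**Remark 3:** The bound in (a) is attained by adding a quadratic correction to (4). Near the point $x$, the correction gives frequency $\xi$ the weight $\{|\kappa(x)|-a|\xi|^{2s}\}_+$, where $a\approx(C_*/\ell)^{2s/d}$. Its local bandwidth is therefore proportional to $|\kappa(x)|^{-1/(2s)}$. Weights of this shape, and the bandwidth order $n^{-2/(4s+d)}$, are known from minimax testing (Ermakov, 1990) and from quadratic estimation of quadratic functionals (Donoho & Nussbaum, 1990). The resolution needed for $\beta$ is thus the finest at which variation in $\eta$ can be detected, which is finer than that at which $\eta$ can be estimated.

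**Remark 4:** Trade-offs valid for all estimators were obtained by Low (1995) for linear functionals, and by Derumigny & Schmidt-Hieber (2023) for curves and high-dimensional parameters. Here the trade-off concerns the variance in excess of the information bound. Escanciano & Terschuur (2026) show that, with continuous covariates, the curvature of the partially linear moment has no square-integrable second-order correction. Theorem 4 gives the price of removing a curvature approximately.

## 5 DISCUSSION

### 5.1 Interpretation

The results are worst-case statements, and a particular $\eta$ may be much easier than the worst one. The lower bounds cover kernels, splines, nearest neighbors and data-driven tuning, because they cover every estimator. We have bounded the effective number of parameters from above only for (4), and not for the algorithms of CFGW.

### 5.2 Limitations

The tuning of (4) uses $s$. The estimator attaining the exact constant also uses $L$ and the central law, as is usual in local minimax theory. Theorem 4(b) brackets the constant for mean squared error but does not determine it.

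For single-index models we prove lower bounds only. When the scores for $\alpha$ and $\beta$ are not orthogonal, the influence function involves $\eta'$, and estimating that derivative may dominate the deficiency. We make no claim about that case.

## 6 APPENDIX

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]^d$. For an estimator $\widehat\tau$, put $R=\widehat\tau-\tau-\bar\psi$, so that its bias is $b=ER$.

Let $\widehat\tau^{(j)}$ be the component of order $j$ in the Hoeffding decomposition. Subtracting $E(\widehat\tau|O_{-i})$ from $\widehat\tau$ leaves exactly the terms that involve $O_i$. Hence $\operatorname{df}=n^2\sum_{j\ge2}j\operatorname{var}\widehat\tau^{(j)}$, and

$$D:=n^2\operatorname{var}\widehat\tau^{(2)}\le\min(n^2\operatorname{var}R,\ \operatorname{df}/2). \tag{7}$$

### 6.1 Proof of Theorem 1

We apply the second-order scores of Bhattacharyya (1946) in many directions at once, and then use a maximum principle. Elliptic operators also appear in the parametric second-order theory of Levit (1980).

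**Lemma A.1:** Assume Condition 2(i)–(ii). Let $\theta=\sum_j\theta_j\phi_j$ be a finite combination of bounded functions, with $\|\theta\|_\infty<\delta$. For weights $\omega_j\ge0$, put $K(x,x')=\sum_j\omega_j\phi_j(x)\phi_j(x')$. Let $J_\theta(x)=f(x)E_\theta(s_1^2|X=x)$ and $\partial_j=\partial/\partial\theta_j$. For an estimator with finite variance,

$$\Big|\sum_j\omega_j\partial_j^2b-\int K(x,x)\kappa_\theta(x)\,dx\Big|\le C\sup_xK(x,x)\,(n\operatorname{var}R)^{1/2}+\Big\{2D\iint K^2(x,x')J_\theta(x)J_\theta(x')\,dx\,dx'\Big\}^{1/2}. \tag{8}$$

**Proof:** Let $\mathcal L$ be the likelihood. In a regular exponential family, nearby likelihood ratios and their derivatives have a square-integrable envelope. We may therefore differentiate $E_\theta\widehat\tau$ under the integral. Now $\sum_j\omega_j\partial_j^2\mathcal L/\mathcal L=\Lambda_1+\Lambda_2$, where

$$\Lambda_1=\sum_iK(X_i,X_i)s_2(O_i),\qquad\Lambda_2=\sum_{i\ne i'}K(X_i,X_{i'})s_1(O_i)s_1(O_{i'}).$$

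Since $E(s_1|X)=E(s_2|X)=0$, these are Hoeffding components of orders one and two. Substituting $\widehat\tau=\tau+\bar\psi+R$ gives

$$\sum_j\omega_j\partial_j^2b=\Big\{E(\bar\psi\Lambda_1)-\sum_j\omega_j\partial_j^2\tau\Big\}+\operatorname{cov}(R,\Lambda_1)+E(\widehat\tau^{(2)}\Lambda_2).$$

The term in braces is $\int K(x,x)\kappa_\theta(x)\,dx$. Also $E\Lambda_1^2\le Cn\sup_xK(x,x)^2$, and $E\Lambda_2^2$ is $2n(n-1)$ times the double integral in (8). The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 1:** Suppose that $\kappa_\theta\ge\kappa_1>0$ on the subcube. For the other sign, replace $b$ by $-b$. Divide the subcube into $k=\lceil(C_1\ell)^{1/d}\rceil^d$ equal cells. In cell $j$ place a rescaled copy $\phi_j$ of a fixed smooth bump, with $\|\phi_j\|=1$. For small $c_1$, the box $|\theta_j|\le\varrho:=c_1k^{-s/d-1/2}$ lies inside $\Theta$.

Let $A$ be any set of at least $k/2$ cells. With $\omega_j=1\{j\in A\}$, (7) and (8) give, everywhere in the box,

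$$\sum_{j\in A}\partial_j^2b\ \ge\ \kappa_1|A|-Ck\sqrt c-C\sqrt{\ell k}\ >\ \kappa_1|A|/2,$$

provided that $c$ is small and $C_1$ is large.

Let $\theta^*$ maximize $b(\theta)-(\kappa_1/4)\sum_j\theta_j^2$ over the box. Each coordinate with $|\theta_j^*|<\varrho$ has $\partial_j^2b(\theta^*)\le\kappa_1/2$. By the last display, there are fewer than $k/2$ such coordinates. Therefore

$$b(\theta^*)-b(0)\ge(\kappa_1/4)\sum_j\theta_j^{*2}\ge\kappa_1k\varrho^2/8 .$$

The right side is of order $\ell^{-2s/d}$. ∎

### 6.2 Proofs of Theorems 2(a) and 3

We use the following standard Sobolev estimates on the cube. If $G$ is smooth and $v$ is bounded in $H^s\cap L^\infty$, then $G(\cdot,v)$ is bounded in $H^s$. Moreover,

$$\|vv'\|_{H^s}\le C(\|v\|_\infty\|v'\|_{H^s}+\|v'\|_\infty\|v\|_{H^s}),\qquad\|v\|_{H^{s-1}}\le C\|v\|^{1/s}\|v\|_{H^s}^{1-1/s}.$$

*The submodel.* For $\sigma\in\{-1,0,1\}$ and $f=\sum_zf_{0z}$, put

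$$f_z(x,u)=f(x)\,\frac{f_{0z}(x)e^{\sigma uz}}{\sum_{z'}f_{0z'}(x)e^{\sigma uz'}} .$$

We orthogonalize as in Cox & Reid (1987). Let $\Gamma(x,t,u)$ solve

$$\partial_t\Gamma=-\bar z,\qquad\Gamma(x,0,u)=\eta_0(x)+u,$$

where $\bar z$ is computed from $\eta=\Gamma$, $\beta=\beta_0+t$ and $f_z(x,u)$. The solution is smooth for small $t$ and $u$. Let $P_{t,\theta}$ have these components, with $u=\theta(x)$ and $|t|\le t_0$. Its score for $t$ is exactly $I\psi$.

We have $\Gamma=\eta_0+u+tG(x,t,u)$ with $G$ smooth. So $|\eta-\eta_0|_s\le|\theta|_s+Ct_0$ for $\theta$ bounded in $H^s$. Thus $P_{t,\theta}\in\mathcal P_\delta$ when $t_0$ is small and $\theta$ lies in a small ball of $C^s$. If $\sigma=0$, then $P_{t,\theta}\in\mathcal P_\delta^0$.

For fixed $t$, this family satisfies Condition 2(i)–(ii) with $W=(Z,Y)$ and the constant target $\beta_0+t$. Differentiating $f_z(x,u)\{m(\eta_0+u+\beta_0z)-m(\eta_0+\beta_0z)\}$ twice in $u$ shows that the curvature at $(t,\theta)=(0,0)$ is

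$$\kappa(x)+2\sigma I^{-1}\sum_zw_z(z-\bar z)^2 .$$

At any given point this is nonzero for at least one of $\sigma=\pm1$. If $\kappa\not\equiv0$, we may instead take $\sigma=0$. By continuity, Condition 2(iii) holds uniformly for small $t$ and $\|\theta\|_\infty$.

*Averaging over $t$.* The score identity gives $\partial_tb=nI\operatorname{cov}(R,\bar\psi)$. Hence

$$n(nI\operatorname{var}\widehat\beta-1)=2n\,\partial_tb+n^2I\operatorname{var}R, \tag{9}$$

and $\Delta_n$ equals (9) plus $n^2Ib^2$. Let $\mathsf A$ denote averaging over $t$ with density $\varpi(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$. Integration by parts gives, for any $\epsilon\in(0,1)$,

$$2n\,\mathsf A(\partial_tb)=-2n\,\mathsf A(b\varpi'/\varpi)\ge-\epsilon n^2\mathsf A(Ib^2)-C_{\epsilon,t_0}.$$

We may assume that $\Delta^*=\sup\Delta_n$ is finite. Then, for every admissible $\theta$,

$$n^2\mathsf A(I\operatorname{var}R)+(1-\epsilon)\,n^2\mathsf A(Ib^2)\le\Delta^*+C_{\epsilon,t_0}. \tag{10}$$

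The second moments of $\widehat\beta$ are uniformly bounded, so averaging commutes with differentiation in $\theta$. By Jensen's inequality, (8) may be averaged over $t$. The proof of Theorem 1 therefore applies to $\mathsf Ab$, with $\mathsf A(\operatorname{var}R)$ and $\mathsf AD$ in place of $\operatorname{var}R$ and $D$.

*Conclusion.* Take $\epsilon=1/2$, and let $M\ge1$ be one plus the right side of (10). If $M\ge c_2n$, the assertion holds, because $n^{2d/(4s+d)}\le n$. Otherwise, for small $c_2$, (10) makes $n\mathsf A(\operatorname{var}R)$ as small as the proof of Theorem 1 requires. By (7) and (10), $\mathsf AD\le\min(\ell,CM)$. So $\sup|\mathsf Ab|\ge c\min(\ell,CM)^{-2s/d}$, and (10) gives

$$M\ge cn^2\min(\ell,CM)^{-4s/d}.$$

This implies both $M\ge cn^2\ell^{-4s/d}$ and $M\ge cn^{2d/(4s+d)}$, which proves Theorem 2(a).

For Theorem 3, the score for the index is a linear function of $\eta'(U)X\rho_1(Y-\mu)$. It is uncorrelated with $\psi$, since $E\{\rho_2(Z-\bar z)|X\}=0$. So the information is unchanged. We can generate $X$ from $U$ and an independent uniform variable, which we include in $W$. The argument above then applies with $U$ in place of $X$. It uses smoothness only of $\eta_0$ and of the conditional probabilities $q_{0z}$, and it uses continuity and positivity of $f$ only on one interval. ∎

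### 6.3 Proof of Theorem 2(b)

Write $\Pi^\perp v=v-\Pi v$. The projection $\Pi$ is bounded in the supremum norm, and $\|\Pi^\perp v\|\le Ch^s|v|_s$, also cell by cell.

**Lemma A.2:** Let $k\le n^{1-\epsilon_0}$. Uniformly over $\mathcal P_\delta$, the estimator (4) satisfies

$$\operatorname{df}\le Ck,\qquad n\operatorname{var}R+n|\operatorname{cov}(\bar\psi,R)|\le C(k/n+h^{2s}),$$

$$E\widehat\beta=T(\Pi\gamma)+O\{(k/n)^r\},\qquad T(\Pi\gamma)-\beta=O(h^{2s}).$$

**Proof:** By the chain rule, the derivatives of $T$ at any argument satisfy

$$|T^{(l)}[v_1,\dots,v_l]|\le C\int\prod_{i=1}^l|v_i(x_i)|\,d\mathsf m_l(x_1,\dots,x_l). \tag{11}$$

Here $\mathsf m_l$ is the sum, over partitions of $\{1,\dots,l\}$, of Lebesgue measure on the corresponding diagonal. Its marginals are multiples of Lebesgue measure, so Hölder's inequality applies to (11).

In particular, $T^{(1)}(\gamma)[v]=\langle T'(\gamma),v\rangle$, where $T'$ is Lipschitz in $L^2$. At a point of the model,

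$$T'(\gamma)=I^{-1}\nabla(\Phi_1-\beta\Phi_0)(\gamma),$$

which is bounded in $H^s$. We have $\Phi_1-\beta\Phi_0=\sum_zw_z(z-\bar z)\{g(\mu_z)-\eta-\beta z\}$, and the last factor vanishes at that point. Differentiation therefore gives $T'(\gamma)(X)^T\zeta=\psi$.

*Bias.* Put $e=\Pi^\perp\gamma$, so that $\|e\|\le Ch^s$. Then

$$T(\Pi\gamma)-\beta=-\langle\Pi^\perp T'(\gamma),e\rangle+O(\|e\|^2)=O(h^{2s}).$$

Let $\xi_i=\Pi(\cdot,X_i)\zeta_i-\Pi\gamma$, and let $\widehat\gamma$ be based on $N\asymp n$ observations. The kernel is $O(k)$ and is supported within cells. Together with Rosenthal's inequality, this gives

$$E|\xi_i(x)|^l\le Ck^{l-1},\qquad E|\widehat\gamma(x)-\Pi\gamma(x)|^{2l}\le C(k/N)^l. \tag{12}$$

Expand $T(\widehat\gamma)$ about $\Pi\gamma$ to order $2r-1$. By (11) and (12), the remainder has mean $O\{(k/N)^r\}$.

The term of order $l$ is a multiple of $N^{-l}\sum T^{(l)}[\xi_{i_1},\dots,\xi_{i_l}]$. A summand has mean zero unless every index is repeated. A pattern with $j\le l/2$ distinct indices occurs $N(N-1)\cdots(N-j+1)$ times. Its mean does not depend on $N$, and is $O(k^{l-j})$ by (11), (12) and independence. It therefore contributes powers $N^{-i}$ with $i\ge l-j\ge1$ and coefficients $O(k^i)$. Hence

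$$ET(\widehat\gamma)=T(\Pi\gamma)+\sum_{i=1}^{r-1}a_iN^{-i}+O\{(k/N)^r\},$$

with $a_i$ free of $N$. The weights in (4) are bounded, sum to one, and annihilate these powers. This proves the bias statements.

*Sensitivity.* Take a subsample containing $O_1$, and put $\widehat\gamma_-=\widehat\gamma-\xi_1/N$. This is independent of $O_1$ and has mean $\Pi\gamma$. Since $\|\xi_1\|^2\le Ck(1+|\zeta_1|^2)$,

$$N\big[T(\widehat\gamma)-E\{T(\widehat\gamma)|O_{-1}\}\big]=\{\Pi T'(\widehat\gamma_-)\}(X_1)^T\zeta_1-\langle\Pi T'(\widehat\gamma_-),\gamma\rangle+O(k/N), \tag{13}$$

where the error is measured in root mean square.

Let $\psi_h(O_1)$ be the leading expression in (13) with $\Pi\gamma$ in place of $\widehat\gamma_-$. By the Lipschitz property of $T'$, (13) differs from $\psi_h$ by $O(k/n)$ in mean square, and $E(\psi_h-\psi)^2\le Ch^{2s}$. The sensitivity $\widehat\psi_1$ of (4) is the combination, with weights $c_j$, of averages of the quantities (13). Thus $E(\widehat\psi_1-\psi_h)^2\le Ck/n$, which gives $\operatorname{df}\le Ck$. The inequality of Efron & Stein (1981) gives

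$$n\operatorname{var}R\le E\{\widehat\psi_1-\psi(O_1)\}^2\le C(k/n+h^{2s}).$$

*Covariance.* By symmetry, $n\operatorname{cov}(\bar\psi,R)=E[\psi(O_1)\{\widehat\psi_1-\psi(O_1)\}]$. Let $\chi(x)=f(x)E(\zeta\psi|X=x)$, which is bounded in $H^s\cap L^\infty$. By (13), each subsample contributes

$$E\langle T'(\widehat\gamma_-),\Pi\chi\rangle-\langle T'(\gamma),\chi\rangle+O(k/n).$$

Expanding about $\gamma$ and using (11), we find that this equals

$$-\langle\Pi^\perp T'(\gamma),\Pi^\perp\chi\rangle-T^{(2)}(\gamma)[e,\Pi\chi]+O(k/n+h^{2s}).$$

The first term is $O(h^{2s})$. In the second, replacing $\Pi\chi$ by $\chi$ costs $O(h^{2s})$. The functional $T^{(2)}(\gamma)[\cdot,\chi]$ is represented by a function bounded in $H^s$, and $\Pi e=0$. So the second term is also $O(h^{2s})$. ∎

By the lemma, $\Delta_n\le C\{k+nh^{2s}+n^2h^{4s}+n^2(k/n)^{2r}\}$. Take $k$ to be a small multiple of $\min(\ell,n^{2d/(4s+d)})$, rounded to a $d$th power. Since $s>d/4$, the last term is bounded for large $r$. Also $nh^{2s}\le1+n^2h^{4s}$. This proves Theorem 2(b). ∎

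### 6.4 Proof of Theorem 4

We take $\kappa>0$. For $\kappa<0$, reverse the sign of $b$ in the lower bound and the sign of the correction in (17).

*Counting frequencies.* Consider the form $|v|_s^2$ on the unit cube, with domain either $H^s$ or the closure of $C_c^\infty$. In both cases, the number of eigenvalues below $\lambda$ is asymptotic to $(2\pi)^{-d}\mathrm{vol}_d\,\lambda^{d/(2s)}$. This is Weyl's law; see Birman & Solomjak (1980).

Take an orthonormal system on the unit cube whose associated eigenvalues obey this law. Rescale it to each of the $k$ cells, preserving norms, so that the eigenvalues are multiplied by $h^{-2s}$. List the resulting functions and eigenvalues as $(\phi_j,\lambda_j)$. Let $\kappa_j$ and $J_j$ be the values of $\kappa$ and $J_0$ at the center of the cell of $\phi_j$. For $a\asymp\ell^{-2s/d}$, put

$$M_j=(\kappa_j-a\lambda_j)_+,\qquad S=\sum_jM_j^2/J_j^2 .$$

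We take $k\sim\varsigma\ell$ for a small constant $\varsigma>0$. Then each cell has a bounded number of nonzero $M_j$. Note that

$$d\int_0^1(1-y^{2s})^2y^{d-1}dy=\frac{8s^2}{(2s+d)(4s+d)}.$$

Weyl's law within cells, followed by a Riemann sum over cells, therefore gives

$$\frac{I_0S}{2C_*a^{-d/(2s)}}\longrightarrow1\quad\text{as }n\to\infty\text{ and then }\varsigma\to0. \tag{14}$$

**Lemma A.3:** Let $\ell\to\infty$, $\ell=o(n)$ and $\epsilon\in(0,1)$. Use the submodel of Section 6.2 with $\sigma=0$. For small $t_0$ and large $n$, there is a set $\Theta_n$ on which $\|\theta\|_\infty=o(1)$ and $P_{t,\theta}\in\mathcal P^0_\delta$, with the following property. Any estimator with bounded second moments and $n^2\mathsf A(I\operatorname{var}R)\le\ell$ on $\Theta_n$ satisfies

$$\sup_{\Theta_n}|\mathsf Ab|\ge(1-\epsilon)\,b_*(\ell).$$

**Proof:** Put $a=(1-\epsilon)^{1/2}(C_*/\ell)^{2s/d}$ and $L_1^2=(1-\epsilon)^{1/2}L^2$. Use the eigenfunctions for the closure of $C_c^\infty$. By (14), we can fix $\varsigma$ so that $S\ge(1+c_\epsilon)2\ell/I_0$ for some $c_\epsilon>0$.

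Only finitely many eigenfunctions of the unit cube are involved. Approximate their span by a subspace of $C_c^\infty$, and diagonalize the form on that subspace. The eigenvalues change arbitrarily little, so the bound on $S$ persists with a smaller $c_\epsilon$.

For $\theta=\sum\theta_j\phi_j$ and a cell $B$, let $q_B=\sum_{j\in B}\lambda_j\theta_j^2$. Then $|\theta|_s^2=\sum_Bq_B$. Define

$$\Theta_n=\Big\{\theta:\ \sum_Bq_B\le L_1^2,\quad\max_Bq_B\le(\log k)/k\Big\}.$$

On this set $\|\theta\|_\infty\le Ch^s(\log k)^{1/2}\to0$. Since $L_1<L$, we have $P_{t,\theta}\in\mathcal P_\delta^0$ for small $t_0$.

Apply the averaged form of (8) with $\omega_j=M_j/J_j^2$, and note that $\sum\omega_j\kappa_j=S+a\sum\omega_j\lambda_j$. The first error term in (8) is $O\{k(\ell/n)^{1/2}\}=o(\ell)$. On each cell, $\kappa_\theta$, $J_\theta$ and $I$ differ from $\kappa_j$, $J_j$ and $I_0$ by $O(t_0)+o(1)$. Hence, throughout $\Theta_n$,

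$$\sum_j\omega_j(\partial_j^2\mathsf Ab-a\lambda_j)\ \ge\ S-(2\ell S/I_0)^{1/2}-\{O(t_0)+o(1)\}\ell\ >\ 0, \tag{15}$$

if $t_0$ is small. This remains true if the weights are set to zero on any $L^2k/\log k$ or fewer cells, because that changes $S$ by $o(\ell)$.

Let $\theta^*$ maximize $\mathsf Ab-(a/2)\sum_Bq_B$ over $\Theta_n$. At most $L^2k/\log k$ cells have $q_B=(\log k)/k$ at $\theta^*$. If $\sum_Bq_B<L_1^2$ there, the coordinates in all the other cells can move freely. They then satisfy $\partial_j^2\mathsf Ab\le a\lambda_j$, which contradicts (15).

So $\sum_Bq_B=L_1^2$ at $\theta^*$, and $\mathsf Ab(\theta^*)-\mathsf Ab(0)\ge aL_1^2/2$. One of these two values is at least $aL_1^2/4=(1-\epsilon)b_*(\ell)$ in absolute value. ∎

**The lower bounds.** For (a), suppose that (6) holds. We may assume that $\sup|b|\le b_*(\ell)$. Integration by parts gives $n|\mathsf A(\partial_tb)|\le Cn\ell^{-2s/d}=o(\ell)$. By (9), $n^2\mathsf A(I\operatorname{var}R)\le\ell\{1+o(1)\}$, and Lemma A.3 gives the lower bound.

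For (b), note that $\ell_*=n^2I_0b_*(\ell_*)^2$ and $\ell_*=o(n)$. Suppose that $\Delta^*\le(1-\epsilon_1)\ell_*$ along a subsequence. By (10), Lemma A.3 applies with $\ell=\ell_*$. Using (10) again, with $t_0$ small, we get $\Delta^*\ge(1-\epsilon)^4\ell_*-C$. This is a contradiction for small $\epsilon$.

**The upper bounds.** Write $\theta=\eta-\eta_0\in\mathcal W_\delta$, $\theta_\perp=\Pi^\perp\theta$ and $\iota=h+\delta^{1/s}$.

**Lemma A.4:** Uniformly over $\mathcal P_\delta^0$, any smooth function $G(x,\beta,u)$ satisfies

$$\|\Pi^\perp G(\cdot,\beta,\theta)-G_u(\cdot,\beta_0,0)\,\theta_\perp\|\le C\iota h^s. \tag{16}$$

Moreover, $T(\Pi\gamma)-\beta=\tfrac12\int\kappa\,\theta_\perp^2+O(\iota h^{2s})$.

**Proof:** Write $G=G(x,\beta,0)+G_u(x,\beta,0)\theta+\theta^2G_2(x,\beta,\theta)$. Since $\Pi$ has degree $s$, the first term contributes $O(h^{s+1})$. By the product estimate, the last term has $H^s$ norm $O(\delta)$, so it contributes $O(\delta h^s)$.

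In the middle term, freeze $G_u$ at the center of each cell. The resulting error has cellwise seminorm at most $C(h|\theta|_s+\|\theta\|_{H^{s-1}})\le C\iota$, and the frozen factor commutes with $\Pi^\perp$. Restoring $G_u(x,\beta_0,0)$ costs $O\{(h+\delta)h^s\}$. This proves (16).

Let $\Psi=\Phi_1-\beta\Phi_0$, which vanishes at $\gamma(x)$ for every $x$. Let $H(x)$ be the Hessian of $\Psi$ at the central law, and let dots denote derivatives of $\gamma$ with respect to $\eta$ there. Since $\|e\|_\infty\le C\iota$,

$$\int\Psi(\gamma-e)=-\langle\Pi^\perp\nabla\Psi(\gamma),e\rangle+\tfrac12\int e^THe+O(\iota h^{2s}).$$

By (16), $e=\dot\gamma\theta_\perp$ and $\Pi^\perp\nabla\Psi(\gamma)=H\dot\gamma\theta_\perp$, up to errors of norm $O(\iota h^s)$. So the right side is $-\tfrac12\int\dot\gamma^TH\dot\gamma\,\theta_\perp^2+O(\iota h^{2s})$.

Differentiating $\Psi(\gamma)=0$ twice in $\eta$ gives $-\dot\gamma^TH\dot\gamma=\nabla\Psi^T\ddot\gamma=I_0\kappa$. It remains to divide by $\int\Phi_0(\Pi\gamma)=I_0+O(\iota)$. ∎

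We now choose the basis. On the unit cube, consider the map that sends $v$ to its residual from polynomials of degree $s$. It is compact from $H^s$ modulo polynomials of degree $s-1$, with norm $|v|_s$, into $L^2$. It differs by finite rank from the residual map for degree $s-1$, whose inverse squared singular values are the positive eigenvalues of the form on $H^s$. Its own inverse squared singular values therefore obey Weyl's law.

Rescaling its left singular functions gives an orthonormal basis $\phi_j$ of the range of $\Pi^\perp$ for which (14) holds and

$$\sum_j\lambda_j\theta_j^2\le|\theta|_s^2\le L^2,\qquad\theta_j=\langle\theta,\phi_j\rangle .$$

Let $Q=\rho_1\{\eta_0(X)+\beta_0Z\}\,[Y-m\{\eta_0(X)+\beta_0Z\}]/J_0(X)$ and $a=(1+\epsilon)(C_*/\ell)^{2s/d}$. With $\widehat\beta$ as in (4), define

$$\widetilde\beta=\widehat\beta-\mathcal U-\frac{aL^2}4,\qquad\mathcal U=\frac1{2n(n-1)}\sum_{i\ne i'}\sum_jM_j\phi_j(X_i)\phi_j(X_{i'})Q_iQ_{i'}. \tag{17}$$

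*Bias.* The function $v(x)=f(x)E(Q|X=x)$ has the form $G\{x,\beta,\theta(x)\}$, with $G_u(x,\beta_0,0)=1$. Put $v_j=\langle v,\phi_j\rangle$. By (16),

$$E\,\mathcal U=\tfrac12\sum_jM_jv_j^2=\tfrac12\sum_jM_j\theta_j^2+O(\iota h^{2s}).$$

Lemmas A.2 and A.4, with $r$ large, now give

$$E\widetilde\beta-\beta=\tfrac12\sum_j(\kappa_j-M_j)\theta_j^2-aL^2/4+O(\iota h^{2s}).$$

Since $0\le\kappa_j-M_j\le a\lambda_j$, the absolute bias is at most $aL^2/4+O(\iota h^{2s})$. For fixed $\varsigma$, this is $\{1+\epsilon+o(1)\}b_*(\ell)$.

*Variance.* The linear Hoeffding component of $\mathcal U$ is the centered sample mean of $Q\sum_jM_jv_j\phi_j(X)$. Because $\sum v_j^2\le Ch^{2s}$, its variance is $O(h^{2s}/n)$. Its covariance with $\bar\psi$ is

$$n^{-1}\sum_jM_jv_j\,\langle\phi_j,\ fE(Q\psi|X=\cdot)\rangle=O(h^{2s}/n),$$

since the second argument of the inner product is bounded in $H^s$. Also $fE(Q^2|X)=\{1+O(\delta)\}/J_0$. So the quadratic component has variance at most $\{1+O(\iota)\}S/\{2n(n-1)\}$.

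Combining these bounds with Lemma A.2, and using $nh^{2s}=o(\ell)$, we obtain

$$n(nI\operatorname{var}\widetilde\beta-1)\le\big[\{1+o(1)\}(I_0S/2)^{1/2}+C(\varsigma\ell)^{1/2}\big]^2+C\varsigma\ell,$$

where $C$ does not depend on $\varsigma$. By (14), $I_0S/(2\ell)$ tends to $(1+\epsilon)^{-d/(2s)}<1$. So (6) holds for small $\varsigma$ and $\delta$ and large $n$. Letting $\epsilon\to0$ proves (a).

Finally, (a) provides estimators with $\sup\Delta_n\le\{1+o(1)\}(\ell+\ell_*^{1+\nu}\ell^{-\nu})$. The choice $\ell=\nu^{1/(1+\nu)}\ell_*$ lies in the range allowed in (a) when $\nu>1$, and it gives the upper bound in (b). ∎
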